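# A Short Proof of the Lower Bound for the (1+λ) ES and the (1,λ) ES with Isotropic Mutations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jägersküpper (2006) proved that the (1+λ) ES and the (1,λ) ES with isotropic mutations in $\mathbb R^n$ need, with overwhelming probability, more than $0.64\,b\lambda n/\ln(1+3\lambda)$ function evaluations to halve their distance from a fixed point $b=\mathrm{poly}(n)$ times, whatever the objective function. We give a short, self-contained proof. An isotropic mutation cannot increase the expectation of the potential $(\text{distance})^{2-n}$. So a step with $\lambda$ mutations multiplies the expected largest potential seen so far by at most $1+\lambda$, and Markov's inequality gives the theorem.

The proof allows any adaptation of the mutation lengths and any number $b\ge1$ of halvings. It also improves the bound to $\kappa\, b\lambda n/\ln(1+\lambda)$ for every constant $\kappa<\ln 2=0.693\ldots$

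**Keywords:** evolution strategies, runtime analysis, lower bounds, Newtonian potential

## 1. INTRODUCTION

An evolution strategy (ES) with a single parent keeps one search point $c\in\mathbb R^n$ and, in every step, produces $\lambda$ offspring by adding random vectors to it. In the (1,λ) ES the best offspring is the next parent. In the (1+λ) ES the old parent competes as well. If the random vectors are isotropic, the strategy controls how far it jumps, but not in which direction. How quickly can it then approach a given point?

The main theorem of Jägersküpper (2006, Theorem 1) says that, with overwhelming probability, each halving of the distance costs $\Omega(n/\ln(1+\lambda))$ steps on average. Its proof builds on the family trees of Witt (2004) and of Jägersküpper and Witt (2005). It has four parts:

1. Selection and step-size adaptation are removed by embedding the run in a tree with up to $(1+3\lambda)^t$ search points after $t$ steps.
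2. Sums of independent isotropic vectors are shown to be isotropic, which describes each node of the tree.
3. The probability that a node hits the target ball is bounded through the area of a spherical cap and estimates of the Gamma function.
4. Union bounds are taken over the nodes and over the halvings.

Several related results are known. Jägersküpper (2007) gives lower bounds with exponentially small failure probability for a wider class of direct-search methods with isotropic sampling. (We know that report only from its abstract, so our detailed comparison is with the 2006 proof.) Akimoto, Auger, and Glasmachers (2018) give a short drift argument for the logarithm of the distance, based on a comparison with hit-and-run search. It bounds the expected runtime of the (1+1) ES and does not give an exponentially small failure probability. Teytaud and Gelly (2006) obtain lower bounds for all comparison-based algorithms by counting outcomes of comparisons. Such bounds concern the worst case over a family of functions, whereas the theorem above holds for each single function and each target point.

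Here all four parts are replaced by one inequality: the Newtonian potential $|x|^{2-n}$ does not grow in expectation under an isotropic mutation. This holds for every mutation length, so it is irrelevant how the length was chosen. We derive the inequality from the law of sines.

Both ingredients of the argument are old. The inequality is a form of Newton's shell theorem (see Lieb and Loss, 2001, Chapter 9). It underlies the usual proof that Brownian motion is transient for $n\ge3$, and Binder and Braverman (2009) use Newtonian potentials to analyze the Walk on Spheres algorithm. Controlling selection by summing a rapidly growing potential over individuals is a standard first-moment method for branching random walks. For evolutionary algorithms it was used by Neumann, Oliveto, and Witt (2009) and by Doerr (2020) on bit strings, and by Lengler and Ravi (2026) in a translation-invariant model of ES progress. Our contribution is the observation that $|x|^{2-n}$ is the right potential for the present problem. We are not aware of an earlier use of it for this purpose.

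Section 2 describes the algorithms, and Section 3 fixes notation. The whole proof is in Section 4, and Section 5 comments on its scope.

## 2. ALGORITHM, FITNESS LANDSCAPE

Let $n\ge3$ and $\lambda\ge1$, and let $f\colon\mathbb R^n\to\mathbb R$ be the function to be optimized. Starting from a given point $c_0$, step $t+1$ (for $t=0,1,\dots$) works as follows.

1. Draw mutation vectors $m_1,\dots,m_\lambda$. Conditional on the history $\mathcal F_t$ of the first $t$ steps, each of them is isotropic.
2. Evaluate $f$ at the offspring $c_t+m_1,\dots,c_t+m_\lambda$.
3. Choose $c_{t+1}$ among $c_t$ and these offspring.

We call any random process of this form an *isotropic λ-strategy*. The distributions of the lengths $|m_i|$ may depend on the history in any (measurable) way, and the rule in instruction 3 is arbitrary.

The algorithms of Jägersküpper (2006) are special cases. They use plus or comma selection and independent mutations $m_i=\sigma\tilde m_i$ with $\tilde m_i$ isotropic, and after each step the mutation strength $\sigma$ is kept, scaled up, or scaled down.

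The *runtime* is the number of $f$-evaluations, so $t$ steps cost $\lambda t$. Counting an evaluation of $c_0$ would only increase it. No property of $f$ is used, except in Theorem 2, which concerns $\mathrm{Sphere}(x):=|x|^2$.

## 3. PRELIMINARIES

We write $|x|$ for the Euclidean norm and $o$ for the origin. An event has *overwhelming probability* (holds *w.o.p.*) if it fails with probability at most $\exp(-\Omega(n^\varepsilon))$ for some constant $\varepsilon>0$.

**Definition 1.** A random vector in $\mathbb R^n$ is *isotropic* if it is distributed as $Ru$, where $u$ is uniform on the unit sphere and $R\ge0$ is independent of $u$.

By polar coordinates, this includes every vector whose density at $x$ depends only on $|x|$.

The unit vectors at angle $\theta$ from a fixed direction form an $(n-2)$-dimensional sphere of radius $\sin\theta$. Hence the angle between $u$ and a fixed direction has the density

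$$
\frac{\sin^{n-2}\theta}{S(\pi)}\quad\text{on }(0,\pi),\qquad\text{where}\quad S(\gamma):=\int_0^\gamma\sin^{n-2}\theta\,d\theta. \tag{1}
$$

We will not need the value of $S(\pi)$.

## 4. LOWER BOUND

Place the target at the origin, and give each search point the potential

$$
\Phi(x):=|x|^{-(n-2)},\qquad \Phi(o):=\infty .
$$

Halving the distance multiplies $\Phi$ by $2^{n-2}$. We show that mutation gains nothing on average, so that keeping the best of $1+\lambda$ points gains at most a factor of $1+\lambda$ on average. Comparing these two factors gives about $n\ln2/\ln(1+\lambda)$ steps per halving.

We begin with a single mutation.

**Lemma 1 (Newton's shell theorem).** *If $x\in\mathbb R^n$ is fixed and $m$ is isotropic, then $\mathrm E[\Phi(x+m)]\le\Phi(x)$.*

*Proof.* By conditioning, we may assume that $r:=|m|$ is constant. Put $s:=|x|$ and $k:=n-2$. The claim is trivial if $r=0$ or $s=0$, so let $r,s>0$.

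Consider the triangle with vertices $x$, $x+m$, and $o$. Call its angles at these vertices $\theta$, $\alpha$, and $\beta$, respectively. The opposite sides have lengths $\rho:=|x+m|$, $s$, and $r$. The angle $\theta$ has density (1), and $\rho,\alpha,\beta$ are smooth functions of $\theta\in(0,\pi)$. The law of sines and the angle sum $\theta+\alpha+\beta=\pi$ give

$$
\frac{\sin\theta}{\rho}=\frac{\sin\alpha}{s}=\frac{\sin\beta}{r}
\qquad\text{and}\qquad \alpha'+\beta'=-1 .
$$

Therefore

$$
\frac{\sin^k\theta}{\rho^k}
=-\frac{\sin^k\alpha}{s^k}\,\alpha'-\frac{\sin^k\beta}{r^k}\,\beta'
=-\frac{d}{d\theta}\left[\frac{S(\alpha)}{s^k}+\frac{S(\beta)}{r^k}\right].
$$

As $\theta\to\pi$, both $\alpha$ and $\beta$ tend to $0$, and so does the bracket. As $\theta\to0$, the pair $(\alpha,\beta)$ tends to $(\pi,0)$ if $s>r$, to $(0,\pi)$ if $s<r$, and to $(\pi/2,\pi/2)$ if $s=r$. Since $2S(\pi/2)=S(\pi)$, the bracket tends to $S(\pi)/\max\{s,r\}^k$ in all three cases. Thus

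$$
\mathrm E[\Phi(x+m)]=\frac1{S(\pi)}\int_0^\pi\frac{\sin^k\theta}{\rho^k}\,d\theta=\frac1{\max\{s,r\}^k}\le\Phi(x).\qquad\square
$$

Next we pass from one mutation to a whole run.

**Lemma 2.** *Let an isotropic λ-strategy start at distance $d>0$ from a fixed point $y$. For every $\delta>0$ and every integer $t\ge0$, the probability that $c_0$ or some offspring of the first $t$ steps lies within distance $\delta d$ of $y$ is at most*

$$
(1+\lambda)^t\,\delta^{\,n-2}.
$$

*Proof.* Translate so that $y=o$. Let $M_t$ be the largest potential among $c_0$ and all offspring of the first $t$ steps. The parent $c_t$ is one of these points, so $\Phi(c_t)\le M_t$. A maximum of nonnegative numbers is at most their sum, so

$$
M_{t+1}\le M_t+\sum_{i=1}^{\lambda}\Phi(c_t+m_i).
$$

Applying Lemma 1 to each summand, conditionally on $\mathcal F_t$, we get

$$
\mathrm E[M_{t+1}\mid\mathcal F_t]\le M_t+\lambda\,\Phi(c_t)\le(1+\lambda)M_t .
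$$

Hence $\mathrm E[M_t]\le(1+\lambda)^t d^{\,2-n}$. The event in question is $M_t\ge(\delta d)^{2-n}$, and Markov's inequality gives the claim. $\square$

It remains to insert the parameters.

**Theorem 1.** *Let $n\ge3$, and let an isotropic λ-strategy optimize any function $f$, starting at distance $d>0$ from a fixed point $y$. For $b>0$, let $N$ be the number of $f$-evaluations until the parent $c$ first satisfies $|c-y|\le d/2^b$. Then, for $0<\kappa<\ln2$,*

$$
\mathrm P\left\{N\le\frac{\kappa\,b\lambda n}{\ln(1+\lambda)}\right\}\le\left(4e^{-(\ln2-\kappa)n}\right)^{b}. \tag{2}
$$

*In particular, for $b\ge1$ we have w.o.p.*

$$
N>\frac{0.64\,b\lambda n}{\ln(1+\lambda)}>\frac{0.64\,b\lambda n}{\ln(1+3\lambda)},
$$

*which is $\Omega(bn\lambda/\ln\lambda)$ for $\lambda\ge2$.*

*Proof.* The event in (2) means that the parent reaches the target ball within $t:=\lfloor\kappa bn/\ln(1+\lambda)\rfloor$ steps. By Lemma 2 with $\delta=2^{-b}$, its probability is at most

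$$
(1+\lambda)^t\,2^{-b(n-2)}\le e^{\kappa bn}\,2^{-bn}\,4^b,
$$

which is the right-hand side of (2). For a constant $\kappa<\ln 2$ and $b\ge1$, this is $e^{-\Omega(n)}$. Take $\kappa=0.64$ for the last assertion. $\square$

This contains Theorem 1 of Jägersküpper (2006), without the assumptions that $b$ and $\lambda$ are polynomial in $n$. Theorem 2 of that paper, which has $0.24/\ln(1+3\lambda)$ in place of $0.34/\ln(1+\lambda)$ below, follows as well.

**Theorem 2.** *Let an isotropic λ-strategy minimize* Sphere, *starting from $c_0\ne o$, and let $b\ge1$. Then w.o.p. more than $0.34\,b\lambda n/\ln(1+\lambda)$ evaluations are made before the parent's value is at most $2^{-b}\,\mathrm{Sphere}(c_0)$.*

*Proof.* The condition is $|c|\le|c_0|/2^{b/2}$. Apply (2) with $y=o$, with $\kappa=0.68$, and with $b/2$ in place of $b$. The failure probability is at most $(4e^{-0.01n})^{b/2}=e^{-\Omega(n)}$. $\square$

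## 5. DISCUSSION AND OUTLOOK

The tree in the original proof serves to make the mutations along each path independent of $f$. This is the source of the factor 3 in $\ln(1+3\lambda)$ and of the restriction to three options for $\sigma$. Lemma 1 applies conditionally on any history, so no such independence is needed. The potential is also homogeneous, which lets a single application of Markov's inequality cover all $b$ halvings. As a result, the failure probability decreases with $b$ instead of accumulating.

The exponent $n-2$ is the largest for which Lemma 1 holds. For $p>n-2$, the Laplacian of $|x|^{-p}$ equals $p(p+2-n)|x|^{-p-2}>0$ away from the origin, so a sufficiently short mutation increases the expectation of $|x|^{-p}$.

The argument carries over to populations. Suppose that $\mu$ individuals start at distance at least $d$ from $y=o$. Suppose also that each of the $\lambda$ offspring in a step is an isotropic mutation of a uniformly chosen member, and that $\mu$ of the parents and offspring survive. Let $W_t$ be the sum of the potentials of the initial individuals and of all offspring of the first $t$ steps. By Lemma 1, each new offspring has conditional expected potential at most $W_t/\mu$. Hence $\mathrm E[W_t]\le(1+\lambda/\mu)^t\mu\,d^{\,2-n}$, and the bound of Lemma 2 becomes $\mu(1+\lambda/\mu)^t\delta^{n-2}$. For the (μ+1) ES with $\mu=\mathrm{poly}(n)$, which Jägersküpper and Witt (2005) analyzed with family trees, $b\ge1$ halvings therefore take $\Omega(b\mu n)$ steps w.o.p.

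Our proof concerns lower bounds only. The upper bounds for the 1/5-rule on Sphere in Jägersküpper (2006) are separate results and are not reproved here. The proof also needs each offspring to be isotropic around a point generated earlier, so it covers neither recombination nor covariance matrix adaptation. It would be interesting to find equally simple potentials for those operators.
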